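# Sharp Limits on Proxy Error in Longitudinal Proximal Causal Inference with a Categorical Confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal identification of the joint effects of a time-varying treatment rests on completeness of the whole proxy history for the whole history of the unmeasured confounder. Knowledge about a proxy usually concerns its accuracy at a single visit. We determine how far such knowledge can replace completeness in the model of Ying et al. (2023), when the confounder and both proxies take values in one finite set.

Suppose that there are at least four categories, and that each proxy reading is wrong with conditional probability at most $\varepsilon$ and depends on earlier readings only through the last $m\ge1$. Suppose also that readings affect neither treatment nor the confounder. Identification is then guaranteed at every length of follow-up if and only if $\varepsilon<1/(m+1)$ and
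$$2\varepsilon(1-\varepsilon)^m\le m^m/(m+1)^{m+1}.$$
For $m=1$ the limit is 14.6%, against 50% for errors without memory. Above the limit, the worst-case identified set for the mean of a binary potential outcome tends to the whole unit interval as follow-up lengthens. Below it, under an overlap condition, we find the worst-case efficiency bound up to a factor that does not depend on the length of follow-up. We also give the exact criterion for each finite follow-up, allowing readings a bounded effect on treatment and the confounder, and a second sharp threshold for geometrically fading memory.

## 1. Introduction

Proximal causal inference identifies the joint effects of a time-varying treatment without sequential randomization (Tchetgen Tchetgen et al., 2024; Ying et al., 2023). It relies instead on a relevance assumption: at every visit, the accumulated proxies must be complete for the accumulated unmeasured confounders. With $d$ categories and $K$ visits, this is a rank condition on matrices with $d^K$ rows. An investigator may know that a questionnaire misclassifies at most one patient in ten, but can hardly have direct knowledge of such a matrix. It is therefore natural to ask whether the identification theorems survive when only accuracy at each visit is assumed.

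### 1.1. Proxy Relevance over Time

Ying et al. (2023) study methotrexate therapy for rheumatoid arthritis, with a health questionnaire and a count of tender joints among the proxies for health status. Errors in such readings may carry over between visits. A patient may anchor on her previous answer, and an examiner may consult the previous chart.

The causal graph of Ying et al. allows this. A reading may depend both on the earlier states of the confounder and on earlier readings. We show that this freedom can destroy identification even when every reading is accurate. Whether it can do so depends on the error rate and on how long an error is remembered, and we locate the boundary exactly.

### 1.2. Related Literature and Our Contributions

Identification from two proxies goes back to Kuroki and Pearl (2014) and Miao et al. (2018). For time-varying treatments, Ying et al. (2023) assume completeness of the histories and note that each proxy then needs at least as many categories as the confounder. Zhang and Tchetgen Tchetgen (2024) treat dynamic regimes. They single out the case of equal cardinalities, where they assume that the history matrices are invertible. Gao et al. (2025) need only one proxy history to be complete at each stage. Meza and Singh (2025) study how ill-posedness compounds in nested bridge equations. Deaner (2018) and Tennenholtz et al. (2020) avoid long histories through Markov restrictions on the underlying process, which we do not impose.

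Two elementary sufficient conditions for invertibility are available. If errors are independent across visits and depend only on the current state, the history matrix is a Kronecker product. If the whole history is read correctly with probability above one half, the matrix is diagonally dominant. The latter condition is familiar from work on misclassification (Hu, 2008; Molinari, 2008), but it forces the error rate to be of order $1/K$. Serially dependent errors have been studied in parametric dynamic models (Keane and Sauer, 2009; Komunjer and Ng, 2014). We know of no earlier necessary and sufficient bound on such errors for proximal identification.

We make four contributions, all for a confounder and proxies that share $d$ categories.

1. For errors with finite memory and $d\ge4$, we give an exact criterion for identification at each length of follow-up (Theorem 1). We also solve the binary case when memory lasts one visit and readings affect neither treatment nor the confounder (Theorem 2).
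2. Under the same restriction on the effects of readings, we find the critical rate at which weak but unending serial dependence must fade (Theorem 3).
3. When these criteria fail, long studies can leave a counterfactual mean almost entirely undetermined (Theorem 4). This limits every method, whether or not it uses bridge functions.
4. When the criterion of Theorem 1 and an overlap condition hold, we bound the efficiency bound of Ying et al. from above. The order is attained when $d\ge4$ and readings affect neither treatment nor the confounder (Theorem 5).

Our inversion argument is a matrix version of the induction on ratios used for the Lovász local lemma (Shearer, 1985; Scott and Sokal, 2005). The constant $m^m/(m+1)^{m+1}$ is known from that theory for $m$-dependent sequences (Liggett et al., 1997). Writing a noisy reading as a mixture of the truth and an arbitrary contaminant follows Horowitz and Manski (1995).

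Section 2 gives notation and assumptions, and Section 3 the identification criteria. Section 4 describes what happens beyond the thresholds, and Section 5 treats efficiency. Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Notation

Visits are numbered $t=1,\dots,K$, and a bar denotes a history. The unmeasured confounder $U_t$, the outcome-inducing proxy $W_t$ and the treatment-inducing proxy $Z_t$ take values in a set $\mathcal U$ with $d\ge2$ elements. We call $W_t$ and $Z_t$ *readings*. A reading is *wrong* if it differs from $U_t$. The treatments $A_t$ and the final outcome $Y$ are binary. We observe $n$ independent copies of $(\bar W_K,\bar Z_K,\bar A_K,Y)$. A measured categorical covariate can be included as a component of $U_t$ that both proxies report correctly.

A *mechanism* consists of the joint law
$$
\prod_{t=1}^K
\lambda_t(u_t\mid\bar u_{t-1},\bar w_{t-1},\bar a_{t-1})\,
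\omega_t(w_t\mid\bar u_t,\bar w_{t-1},\bar a_{t-1})\,
\zeta_t(z_t\mid\bar u_t,\bar z_{t-1},\bar a_{t-1})\,
\pi_t(a_t\mid\bar u_t,\bar z_t,\bar a_{t-1})
$$
and the conditional probability $\mu(\bar u_K,\bar w_K,\bar a_K)$ that $Y=1$. The kernels are specified at all arguments, and $\lambda_t,\pi_t>0$. We interpret them as structural equations with independent noises. This is the graph in Figure 2 of Ying et al. (2023), extended to $K$ visits.

Fix a regime $\bar a$. For $k\le K$ define the $d^k\times d^k$ matrices
$$
B_k(\bar u_k,\bar w_k)=\prod_{t\le k}\lambda_t\omega_t,
\qquad
M_k(\bar u_k,\bar z_k)=\prod_{t\le k}\zeta_t\pi_t .
$$
The target is the counterfactual mean $\psi_{\bar a}=\mathbb E(Y_{\bar a})=\sum_{\bar u,\bar w}B_K(\bar u,\bar w)\mu(\bar u,\bar w,\bar a)$. It is *identified* in a class of mechanisms if any two members with the same observed law have the same $\psi_{\bar a}$.

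The probability of $(\bar u_k,\bar w_k,\bar z_k,\bar a_k)$ is $B_k(\bar u_k,\bar w_k)M_k(\bar u_k,\bar z_k)$, and both matrices have positive row sums. Hence the completeness conditions of Ying et al. (their Assumptions 4 and 5) hold exactly when all $B_k$ and $M_k$ are invertible, for every regime. We then call the mechanism *complete*.

For a complete mechanism, let $\nu_k(\bar u_k)$ be the probability that $\bar U_k=\bar u_k$ and $Y=1$ under the intervention $\bar a$. The outcome and treatment bridge functions are
$$h_k=B_k^{-1}\nu_k,\qquad q_k=M_k^{-1}\mathbf 1,$$
evaluated at $\bar W_k$ and $\bar Z_k$ respectively. Put $h_{K+1}=Y$, $I_k=1(\bar A_k=\bar a_k)$ and
$$\Xi(h,q)=h_1+\sum_{k=1}^K I_kq_k\,(h_{k+1}-h_k).$$
The next lemma restates the identification and double robustness results of Ying et al. in the form that we need.

**Lemma 1.** *For any two complete mechanisms, the second marked by primes,*
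$$\psi_{\bar a}-\psi'_{\bar a}=\mathbb E\,\Xi(h,q')-\mathbb E'\,\Xi(h,q').$$
*In particular, $\psi_{\bar a}$ is identified in any class of complete mechanisms.*

Throughout, $\|\cdot\|$ denotes the maximum norm of a vector and the maximum absolute row sum of a matrix. We write $\#(\bar u,\bar z)$ for the number of visits at which two histories differ.

### 2.2. Assumptions

Fix $\varepsilon\in(0,1)$, an integer $m\ge0$ and $\Gamma\ge1$.

**Assumption 1 (Accuracy at Each Visit).** For every history, $\omega_t$ and $\zeta_t$ give probability at least $1-\varepsilon$ to the true value $u_t$.

**Assumption 2 (Finite Memory for Readings).** The kernels $\lambda_t,\omega_t,\zeta_t,\pi_t$ do not depend on readings taken before visit $t-m$.

In the arthritis example, $m=1$ allows a patient to be influenced by her last answer. Every kernel may still depend arbitrarily on the full history of the confounder and treatment, and $\mu$ is unrestricted.

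**Assumption 3 (Bounded Feedback).** Write $\Pi_k(\bar u_k,\bar z_k)=\prod_{t\le k}\pi_t$ and $\Lambda_k(\bar u_k,\bar w_k)=\prod_{t\le k}\lambda_t$. For every regime, every $k$ and all arguments,
$$
\Pi_k(\bar u,\bar z)\le\Gamma^{\#(\bar u,\bar z)}\,\Pi_k(\bar u,\bar u),
\qquad
\Lambda_k(\bar u,\bar w)\le\Gamma^{\#(\bar u,\bar w)}\,\Lambda_k(\bar u,\bar u).
$$

Thus each wrong reading raises the probability of a treatment path or a confounder path by a factor of at most $\Gamma$. If $\Gamma=1$, summing over treatment paths and over confounder paths shows that both inequalities are equalities. Readings then affect neither treatment nor the confounder, and we say that there is *no feedback*.

Let $\mathcal C_K=\mathcal C_K(\varepsilon,m,\Gamma)$ be the class of mechanisms that satisfy Assumptions 1–3. Its *effective error rate* is
$$\theta=\frac{\Gamma\varepsilon}{1-\varepsilon+\Gamma\varepsilon},$$
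which equals $\varepsilon$ when there is no feedback.

## 3. Proximal Causal Identification

### 3.1. Identification under Finite Memory

For a set $S$ of visits, let $c(S)$ count the $t\in S$ such that none of $t-m,\dots,t-1$ lies in $S$. Each such visit starts a *burst*, which consists of it and the following elements of $S$ before the next start. Define
$$D_k(\theta)=\sum_{S\subseteq\{1,\dots,k\}}(-1)^{c(S)}\theta^{|S|}(1-\theta)^{k-|S|}.$$
The last visit changes the sign only if it starts a burst. Hence
$$D_0=1,\qquad D_k=D_{k-1}-2\theta(1-\theta)^jD_{k-1-j},\qquad j=\min(m,k-1).\tag{1}$$

**Theorem 1.**

*(a) If $D_1(\theta),\dots,D_K(\theta)$ are all positive, every mechanism in $\mathcal C_K$ is complete, and every $\psi_{\bar a}$ is identified in $\mathcal C_K$.*

*(b) If $d\ge4$ and $D_k(\theta)\le0$ for some $k\le K$, then no $\psi_{\bar a}$ is identified in $\mathcal C_K$.*

**Remark 1.** For $m=0$ we have $D_k=(1-2\theta)^k$, and the criterion is $\theta<1/2$. For $m\ge K-1$, Assumption 2 is vacuous and $D_k=2(1-\theta)^k-1$. The criterion is then diagonal dominance, $(1-\theta)^K>1/2$. So for $d\ge4$ that condition cannot be improved when memory is unrestricted.

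Between these two extremes lies a positive error rate that is safe for arbitrarily long studies.

**Corollary 1.** *Let $d\ge4$ and $m\ge1$. Let $\theta_m$ be the unique root in $(0,1/(m+1))$ of*
$$2\theta(1-\theta)^m=\frac{m^m}{(m+1)^{m+1}}.$$
*The counterfactual means are identified in $\mathcal C_K$ for every $K$ if and only if $\theta\le\theta_m$. In that case $D_K(\theta)\ge\{m/(m+1)\}^K$.*

In particular,
$$\theta_1=\frac{2-\sqrt2}{4}\approx0.146,\qquad \theta_2=\frac{2-\sqrt3}{3}\approx0.089.$$
As $m\to\infty$, $m\theta_m$ tends to the root $x\approx0.232$ of $2xe^{-x}=e^{-1}$. Table 1 lists values computed from (1).

**Table 1.** Largest number of visits for which identification is guaranteed, for $d\ge4$.

| Memory | $\theta=0.05$ | $\theta=0.10$ | $\theta=0.15$ | $\theta=0.20$ |
|---|---|---|---|---|
| $m=1$ | no limit | no limit | 19 | 3 |
| $m=2$ | no limit | 14 | 4 | 3 |
| unrestricted | 13 | 6 | 4 | 3 |

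A binary reading can be wrong in only one way, and this raises the threshold.

**Theorem 2.** *Let $d=2$, $m=1$ and $\Gamma=1$. Put $\tilde D_{-1}=\tilde D_0=1$ and $\tilde D_k=(1-\varepsilon)\tilde D_{k-1}-\varepsilon\tilde D_{k-2}$. Then $\psi_{\bar a}$ is identified in $\mathcal C_K$ if and only if $\tilde D_1,\dots,\tilde D_K$ are all positive. This holds for every $K$ if and only if $\varepsilon\le3-2\sqrt2\approx0.172$.*

### 3.2. Identification under Fading Memory

We now let every past reading have some influence. We also weaken accuracy to relevance at each visit. Fix $\sigma\in(0,1)$, $\tau\in(0,1]$ and $\eta>0$.

**Assumption 4 (Relevance at Each Visit, with Fading Memory).** The following hold for $\zeta_t$, and likewise for $\omega_t$.

(a) With all other arguments fixed, the $d\times d$ matrix $(u_t,z_t)\mapsto\zeta_t$ has an inverse of norm at most $1/\sigma$.

(b) For each $j\ge0$, changing readings taken before visit $t-j$ changes $\zeta_t(\cdot\mid\cdots)$ by at most $\eta\tau^j$ in $\ell_1$ distance.

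The number $\sigma$ measures the strength of one reading. A binary reading that is flipped with probability $p<1/2$ has $\sigma=1-2p$. Let $\mathcal F_K(\sigma,\tau,\eta)$ be the class of mechanisms without feedback that satisfy Assumption 4.

**Theorem 3.** *Let $d\ge2$.*

*(a) If $\tau<\sigma$, there is an $\eta>0$, depending only on $\sigma$ and $\tau$, such that every mechanism in $\mathcal F_K(\sigma,\tau,\eta)$ is complete, for every $K$.*

*(b) If $\tau\ge\sigma$, then for every $\eta>0$ and all sufficiently large $K$, no $\psi_{\bar a}$ is identified in $\mathcal F_K(\sigma,\tau,\eta)$.*

Geometric forgetting is therefore not enough. The weaker the proxy, the faster its errors must be forgotten, however slight their serial dependence.

## 4. Lower Bounds beyond the Threshold

A failure of identification might leave only a small ambiguity. In long studies it can leave almost the largest possible one.

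**Theorem 4.** *Let $d\ge4$, and suppose that $D_{k_0}(\theta)\le0$ for some $k_0$. There are numbers $e_K\in(0,1]$ with $e_K\to1$ such that the following hold for every $K\ge k_0$ and every regime $\bar a$.*

*(a) A single observed law is compatible, within $\mathcal C_K$, with every value*
$$\psi_{\bar a}\in\left[\frac{1-e_K}{2},\ \frac{1+e_K}{2}\right].\tag{2}$$
*If $\Gamma=1$, one law serves all regimes, and the $2^K$ means can be prescribed separately in this interval.*

*(b) For every sample size $n$ and every estimator $\hat\psi$, the supremum of $\mathbb E|\hat\psi-\psi_{\bar a}|$ over the complete mechanisms in $\mathcal C_K$ is at least $e_K/2$.*

*The conclusion of (a) also holds, for large $K$, in the nonidentified cases of Theorems 2 and 3.*

Without feedback, then, every marginal structural mean model with values in (2) fits the same observed law. Part (b) shows that assuming completeness does not restore uniform consistency. Its bound tends to $1/2$, the worst-case error of the estimator that ignores the data and reports $1/2$.

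**Remark 2.** Take $d=4$ and $\Gamma=1$ in the construction. The errors in $W$ are independent, and the treatment probabilities can be placed arbitrarily close to $1/2$. The visits at which $Z$ is wrong are independent of one another and of the confounder. The past affects only *which* wrong category $Z$ reports.

## 5. Semiparametric Efficiency below the Threshold

At a complete mechanism the operators in the bridge equations are surjective. Under that condition, Ying et al. (2023, Corollary 1 and supplement) show that $\Xi(h,q)-\psi_{\bar a}$ is the efficient influence function for a saturated marginal structural mean model. Their efficiency bound is therefore
$$V=\operatorname{var}\,\Xi(h,q).$$
It refers to their model, which does not exploit Assumptions 1–3.

Let $\mathcal C_{K,\delta}$ consist of the mechanisms in $\mathcal C_K$ for which $\Pi_K\ge\delta>0$ at the regime $\bar a$, for all histories. If the confounder were observed, inverse probability weighting with the true weights would have variance at most $1/\delta$ per observation, for every $K$. Any growth of $V$ is thus a cost of using proxies.

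**Theorem 5.** *Suppose that $D_1(\theta),\dots,D_K(\theta)$ are positive, and write $D=D_K(\theta)$.*

*(a) Throughout $\mathcal C_{K,\delta}$, we have $\|h_k\|\le1/D_k(\theta)$, $\|q_k\|\le1/\{\delta D_k(\theta)\}$ and*
$$V\le4(\theta\delta)^{-2}D^{-4}.$$
*For fixed $K$ and $d$, some estimator has mean absolute error $O(n^{-1/2})$ uniformly over this class.*

*(b) If $d\ge4$, $\Gamma=1$ and $\delta\le1/8$, some mechanism in $\mathcal C_{K,\delta}$ has $V\ge2^{-11}D^{-4}$.*

Under the conditions of (b), the worst-case efficiency bound has order $D_K(\varepsilon)^{-4}$, with constants free of $K$, $m$ and $d$. The polynomial that decides identification also determines precision.

## 6. Discussion

For categorical readings of a categorical confounder, completeness of whole histories can be replaced by bounds on the error rate, the memory and the feedback. These are quantities about which a validation study or a data collection protocol can be informative. For example, withholding earlier scores from an examiner may shorten memory. Table 1 shows that this can matter as much as lowering the error rate.

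The thresholds are worst-case statements. A particular mechanism above a threshold may well be complete, and with $d$ known the rank of the population table would reveal this. We claim no useful rate for the convergence $e_K\to1$.

Several cases remain open. For $d=2$ and $d=3$, Theorem 1(a) applies, but under finite memory we have proved necessity only in the setting of Theorem 2. Our nonidentification examples let $W$ affect $Y$, as the graph of Ying et al. permits. Excluding that effect might raise the thresholds. We have not treated continuous confounders or proxies with more categories than the confounder.

## Appendix. Proofs

### A.1. Proof of Lemma 1

We have $\sum_{u_{k+1}}\nu_{k+1}=\nu_k$. Hence, for any function $f$, both $\mathbb E\{I_kf(\bar Z_k)h_{k+1}\}$ and $\mathbb E\{I_kf(\bar Z_k)h_k\}$ equal $\nu_k^\top M_kf$. It follows that $\mathbb E\,\Xi(h,q')=\mathbb E h_1=\psi_{\bar a}$ for any $q'$.

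Put $I_0q_0=1$. Since $M_kq_k=\mathbf 1$, both $\mathbb E\{I_kq_kf(\bar W_k)\}$ and $\mathbb E\{I_{k-1}q_{k-1}f(\bar W_k)\}$ equal $\mathbf 1^\top B_kf$. Summation by parts gives $\mathbb E\,\Xi(h',q)=\mathbb E(I_Kq_KY)=\psi_{\bar a}$ for any $h'$.

Apply the first identity to the first mechanism and the second identity to the second. ∎

### A.2. Two General Lemmas

The first lemma gives the positive results of Theorems 1 and 3. It does not require the matrices to commute.

**Lemma 2.** *Suppose that square matrices satisfy $N_{k+1}=I$ and*
$$N_l=N_{l+1}R_l+\sum_{r=l}^kN_{r+1}C_{l,r}\qquad(1\le l\le k),$$
*where $\|R_l^{-1}\|\le1/\sigma$ for some $\sigma>0$ and $\|C_{l,r}\|\le c_{l,r}$. Define $v_{k+1}=1$ and*
$$v_l=\sigma v_{l+1}-\sum_{r=l}^kc_{l,r}v_{r+1}.$$
*If all $v_l$ are positive, then $N_1$ is invertible and $\|N_1^{-1}\|\le1/v_1$.*

*Proof.* We show by downward induction that $N_l$ is invertible and $\|N_l^{-1}N_{l+1}\|\le v_{l+1}/v_l$. By telescoping, the induction hypothesis gives $\|N_{l+1}^{-1}N_{r+1}\|\le v_{r+1}/v_{l+1}$ for $r\ge l$. Thus, for every vector $x$,
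$$
\|N_{l+1}^{-1}N_lx\|\ge\Big(\sigma-\sum_{r=l}^kc_{l,r}\frac{v_{r+1}}{v_{l+1}}\Big)\|x\|=\frac{v_l}{v_{l+1}}\|x\|.
$$
This completes the induction. Telescoping once more gives the bound on $N_1^{-1}$. ∎

The second lemma turns a singular matrix into nonidentification. A *null block* of length $k$ consists of kernels $\zeta_t(z_t\mid\bar u_t,\bar z_{t-1})$, $t\le k$, and a nonzero function $\chi:\mathcal U^k\to[-1,1]$ such that $\sum_{\bar u}\chi(\bar u)=0$ and
$$\sum_{\bar u}\chi(\bar u)\,\Gamma^{\#(\bar u,\bar z)}\prod_{t\le k}\zeta_t=0\qquad\text{for all }\bar z.\tag{3}$$

Given a null block, a horizon $K\ge k$, a regime $\bar a$ and $\beta\in(0,1/2]$, construct a mechanism as follows.

- The $U_t$ are independent and uniform.
- Each $W_t$ is drawn from a fixed invertible kernel $\omega(w_t\mid u_t)$ with positive entries, as close to the identity as needed.
- The first $Jk$ visits, where $J=\lfloor K/k\rfloor$, are split into $J$ blocks. Each block generates $Z$ from a fresh copy of the given kernels.
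- In these blocks, $A_t=a_t$ with probability $(2\Gamma)^{-1}\Gamma^{1(z_t\ne u_t)}$. At the last visit of a block this probability is multiplied by $1-\beta\chi$, with $\chi$ evaluated at that block's confounders.
- At any remaining visits, $Z_t=U_t$ and treatment is a fair coin.

A wrong reading multiplies the probability of $a_t$ by at most $\Gamma$ and does not raise that of $1-a_t$. So Assumption 3 holds. Assumptions 1, 2 and 4 hold whenever the block's kernels satisfy them.

**Lemma 3.** *There are $e_K\in(0,1]$ with $e_K\to1$ such that every value in (2) is attained by some choice of $\mu$ under which $Y$ is a fair coin independent of $(\bar W,\bar Z,\bar A)$. If $\Gamma=1$, the values for all regimes can be prescribed separately.*

*Proof.* For block $j$, with confounders $\bar u$ and readings $\bar w,\bar z$, put
$$G_j=\frac{\chi(\bar u)}{\{1-\beta\chi(\bar u)\}\prod_t\omega(w_t\mid u_t)}.$$
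The probability that the block takes these values and follows the regime is
$$(2\Gamma d)^{-k}\{1-\beta\chi(\bar u)\}\,\Gamma^{\#(\bar u,\bar z)}\prod_t\omega\,\zeta_t .$$
By (3), $G_j$ has conditional mean zero given the block's observed data, whenever the block follows the regime. Its unconditional mean is
$$\mathbb EG_j=\sum_{\bar u}\frac{\chi}{1-\beta\chi}=\beta\sum_{\bar u}\frac{\chi^2}{1-\beta\chi}>0.$$
Choose constants with $\mathbb EG_j\ge g_0>0$ and $|G_j|\le g_1$, valid for both $\chi$ and $-\chi$.

Call a function $F(\bar U_K,\bar W_K)$ *admissible* if $|F|\le1$ and $\mathbb E(F\mid\bar W,\bar Z,\bar A=\bar a)=0$. For admissible $F$ and $s\in[-1,1]$, take $\mu=(1+sF)/2$ at the regime $\bar a$ and $\mu=1/2$ at the other regimes. Then $Y$ is a fair coin independent of the other observed variables. Treatment does not affect $(\bar U,\bar W)$, so
$$\psi_{\bar a}=(1+s\,\mathbb EF)/2.$$
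The function $G_1/g_1$ is admissible and has positive mean. It remains to make $\mathbb EF$ approach one as $K\to\infty$.

Put $X_j=G_1+\dots+G_j$. For $L>0$, let $j^*$ be the first $j$ with $|X_j|\ge L$, and define
$$F=\frac{X_{\min(j^*,J)}}{L+g_1}=\frac1{L+g_1}\sum_{j=1}^J1(j^*\ge j)\,G_j .$$
The blocks are independent, and they remain so given their observed parts. The event $\{j^*\ge j\}$ depends only on earlier blocks. Hence $F$ is admissible.

By Hoeffding's inequality,
$$\mathbb P\big(\min_jX_j\le-L\big)\le\sum_{j\ge1}\exp\Big\{-\frac{(L+jg_0)^2}{2jg_1^2}\Big\},$$
which tends to zero as $L\to\infty$. For fixed $L$, the same inequality gives $\mathbb P(X_J<L)\to0$ as $J\to\infty$. Outside these two events, $F\ge L/(L+g_1)$. Letting $J\to\infty$ and then $L\to\infty$ proves the first claim.

If $\Gamma=1$, the probability of any other regime has the same form, with $\chi$ replaced by $-\chi$ in some blocks. The argument applies with the same $g_0$ and $g_1$, and $\mu$ can be chosen separately at each regime. ∎

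### A.3. Proof of Theorem 1

**Part (a).** Fix $k\le K$ and a regime. We treat $M_k$. The argument for $B_k$ is identical, with $(\omega_t,\lambda_t)$ in place of $(\zeta_t,\pi_t)$.

*Step 1: expansion.* By Assumption 1, $\zeta_t=(1-\varepsilon)1(z_t=u_t)+\varepsilon\xi_t$ for a probability kernel $\xi_t$ with the same memory. Let $\phi_t(\bar u_t,\bar z_t)$ be the ratio of $\pi_t$ at $(\bar u_t,\bar z_t)$ to $\pi_t$ at $(\bar u_t,\bar u_t)$. For $S\subseteq\{1,\dots,k\}$ define
$$
T_S(\bar u,\bar z)=\prod_{t\in S}\frac{\varepsilon}{1-\varepsilon}\,\xi_t\phi_t\ \prod_{t\notin S}1(z_t=u_t)\,\phi_t .
$$
Then $M_k=\Omega T$, where $T=\sum_ST_S$ and $\Omega$ is diagonal with entries $(1-\varepsilon)^k\Pi_k(\bar u,\bar u)>0$. Also $T_\emptyset=I$.

A nonzero entry of $T_S$ has $\#(\bar u,\bar z)\le|S|$, so there $\prod_t\phi_t\le\Gamma^{|S|}$. Summing over $z_k,\dots,z_1$ in turn gives
$$\|T_S\|\le\rho^{|S|},\qquad\rho=\frac{\Gamma\varepsilon}{1-\varepsilon}=\frac{\theta}{1-\theta}.\tag{4}$$

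*Step 2: factorization.* We claim that
$$T_{S\cup S'}=T_{S'}T_S\qquad\text{if }s':=\min S'>\max S+m.\tag{5}$$
In the sum $\sum_{\bar y}T_{S'}(\bar u,\bar y)T_S(\bar y,\bar z)$, only one $\bar y$ can contribute. It has $y_t=u_t$ for $t<s'$ and $y_t=z_t$ for $t\ge s'$. Both sides of (5) vanish unless $z_t=u_t$ for $\max S<t<s'$, so assume this.

For $t<s'$, the factor at visit $t$ in $T_{S'}(\bar u,\bar y)$ is one, and the factor in $T_S(\bar y,\bar z)$ equals that in $T_{S\cup S'}(\bar u,\bar z)$.

For $t\ge s'$, the histories $\bar y$ and $\bar z$ agree at visits $t-m,\dots,t$. By Assumption 2, the factor in $T_S(\bar y,\bar z)$ is one, and the factor in $T_{S'}(\bar u,\bar y)$ equals that in $T_{S\cup S'}(\bar u,\bar z)$. This proves (5).

*Step 3: inversion.* Let $N_l=\sum_{S\subseteq\{l,\dots,k\}}T_S$. Group the sets that contain $l$ by their first burst $\gamma$. By (5),
$$N_l=N_{l+1}+\sum_{\gamma:\,\min\gamma=l}N_{r(\gamma)+1}T_\gamma,\qquad r(\gamma)=\min(k,\max\gamma+m).$$
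Apply Lemma 2 with $R_l=I$ and $\sigma=1$. By (4), we may take $c_{l,r}=\sum\rho^{|\gamma|}$, summed over bursts with $\min\gamma=l$ and $r(\gamma)=r$. The same grouping shows that the scalar recursion is solved by
$$v_l=\sum_{S\subseteq\{l,\dots,k\}}(-1)^{c(S)}\rho^{|S|}=\frac{D_{k-l+1}(\theta)}{(1-\theta)^{k-l+1}}>0.$$
Hence $T=N_1$ is invertible, and so is $M_k$. Lemma 1 gives identification. For later use, Lemma 2 and (4) give
$$\|T^{-1}\|\le\frac{(1-\theta)^k}{D_k(\theta)},\qquad\|T\|\le(1-\theta)^{-k}.\tag{6}$$

**Part (b).** Suppose that $D_{k_0}(\theta)\le0$ with $k_0\le K$. Every $D_j(0)$ equals one, so the product $D_1\cdots D_{k_0}$ has a smallest zero $\theta'\in(0,\theta]$. Choose $k\le k_0$ with $D_k(\theta')=0$. Let $\varepsilon'\le\varepsilon$ be the error rate whose effective rate is $\theta'$.

Identify four categories with $\mathcal U_0=\{-1,1\}^2$. Any other category is read correctly. A value in $\mathcal U_0$ is read wrongly with probability $\varepsilon'$, according to the following rule:

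- if none of the preceding $m$ readings in the block was wrong, negate the first coordinate;
- otherwise, negate the second coordinate.

These kernels satisfy Assumptions 1 and 2. On $\mathcal U_0^k$, let $\chi$ be the product of the first coordinates. Put $\chi=0$ elsewhere.

Fix $\bar z\in\mathcal U_0^k$. Each set $S$ of wrong readings determines exactly one $\bar u$ that can produce $\bar z$. One first coordinate is negated per burst, so $\chi(\bar u)=(-1)^{c(S)}\chi(\bar z)$. The left side of (3) is therefore
$$
\chi(\bar z)\sum_S(-1)^{c(S)}(\Gamma\varepsilon')^{|S|}(1-\varepsilon')^{k-|S|}
=\chi(\bar z)(1-\varepsilon'+\Gamma\varepsilon')^kD_k(\theta')=0.
$$
For $\bar z\notin\mathcal U_0^k$, every term in (3) vanishes. We have a null block, and Lemma 3 applies. ∎

### A.4. Proof of Corollary 1

Put $\ell=m/(m+1)$ and $b=2\theta(1-\theta)^m$. On $[0,1/(m+1)]$, $b$ increases from $0$ to $2\ell^m(1-\ell)$. So $\theta_m$ is well defined, as the point where $b=\ell^m(1-\ell)$.

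Suppose that $\theta\le\theta_m$. Then $1-\theta\ge\ell$, so $2\theta\{(1-\theta)/\ell\}^j\le1-\ell$ for all $j\le m$. If $D_i\ge\ell D_{i-1}>0$ for all $i<k$, then $D_{k-1-j}\le\ell^{-j}D_{k-1}$, and (1) gives $D_k\ge\ell D_{k-1}$. By induction $D_k\ge\ell^k$ for all $k$, and Theorem 1(a) applies.

Suppose next that $\theta_m<\theta<1/(m+1)$ and that all $D_k$ are positive. The ratios $x_k=D_k/D_{k-1}\in(0,1]$ satisfy
$$x_k=1-\frac{b}{x_{k-1}\cdots x_{k-m}}\qquad(k>m).$$
The denominator must exceed $b$, so $x=\limsup x_k$ is positive. It satisfies $x\le1-b/x^m$. Hence $b\le x^m(1-x)\le\ell^m(1-\ell)$, a contradiction. By Theorem 1(b), identification fails for some $K$. It also fails for all larger $\theta$, because $\mathcal C_K$ grows with $\varepsilon$. ∎

### A.5. Proof of Theorem 2

**Sufficiency.** Without feedback, $M_k$ is the matrix $\prod_{t\le k}\zeta_t$ with its rows rescaled by positive numbers. The same holds for $B_k$ and $\prod_{t\le k}\omega_t$. It suffices to treat the former. Take $\mathcal U=\{-1,1\}$.

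Let $L_t(\bar u_{t-1},z_{t-1})$ be the matrix $\prod_{s=t}^k\zeta_s$, with rows $(u_t,\dots,u_k)$ and columns $(z_t,\dots,z_k)$. Put $x_j=\tilde D_j/\tilde D_{j-1}$, so that
$$x_0=1,\qquad x_j=1-\varepsilon-\varepsilon/x_{j-1}.\tag{7}$$
We show by induction on $j=k-t+1$ that every $L_t$ is invertible and that
$$\|L_t(\bar u_{t-1},z)^{-1}L_t(\bar u_{t-1},z')\|\le1/x_j\qquad\text{for all }z,z'.$$
For $j=0$ the matrix is the scalar $1$.

For the inductive step, partition $L_t$ according to $(u_t,z_t)$ and suppress $\bar u_{t-1}$. Then
$$L_t=H\{I-P(I-Q)\}.$$
Here $H$ is block diagonal with blocks $L_{t+1}(u,u)$. The matrix $Q$ has zero diagonal blocks and off-diagonal blocks $L_{t+1}(u,u)^{-1}L_{t+1}(u,-u)$, so $\|Q\|\le1/x_{j-1}$. The diagonal matrix $P$ holds the error probabilities at visit $t$, which lie in $[0,\varepsilon]$.

Only $P$ depends on $z_{t-1}$. Let $P$ and $P'$ correspond to $z$ and $z'$. Both $P(I-Q)$ and $(P-P')(I-Q)$ have norm at most $\varepsilon(1+1/x_{j-1})=1-x_j<1$. Hence $I-P(I-Q)$ has an inverse of norm at most $1/x_j$, and
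$$L_t(z)^{-1}L_t(z')=I+\{I-P(I-Q)\}^{-1}(P-P')(I-Q)$$
has norm at most $1+(1-x_j)/x_j=1/x_j$. This completes the induction, and Lemma 1 applies.

**Necessity.** If $\tilde D_k\le0$, choose $\varepsilon'\in(0,\varepsilon]$ at which $\tilde D_k$ vanishes. Flip each reading with probability $\varepsilon'$, except that a reading directly after a wrong one is always right. The set $S$ of wrong readings is independent of $\bar U$. Conditioning on the first visit gives $\mathbb E(-1)^{|S|}=\tilde D_k(\varepsilon')=0$. Thus $\chi(\bar u)=\prod_tu_t$ gives a null block, and Lemma 3 applies.

**All horizons.** The condition $\varepsilon\le3-2\sqrt2$ is equivalent to $1-\varepsilon\ge2\sqrt\varepsilon$. Under it, (7) gives $x_j\ge\sqrt\varepsilon$ by induction. Otherwise $x_{j-1}-x_j\ge2\sqrt\varepsilon-(1-\varepsilon)>0$ whenever $x_{j-1}>0$, so some $x_j$ is nonpositive. ∎

### A.6. Proof of Theorem 3

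**Part (a).** As in A.5, it suffices to invert $\prod_{t\le k}\zeta_t$. Let $\zeta_t^{(j)}$ be $\zeta_t$ with the readings before visit $t-j$ replaced by the true values. Put
$$\Delta_{t,0}=\zeta_t^{(0)},\qquad\Delta_{t,j}=\zeta_t^{(j)}-\zeta_t^{(j-1)}\quad(1\le j<t).$$
Then $\zeta_t=\sum_j\Delta_{t,j}$, and $\Delta_{t,j}$ involves only the readings $z_{t-j},\dots,z_t$. Its $\ell_1$ norm in $z_t$ is $1$ for $j=0$ and at most $\eta\tau^{j-1}$ for $j\ge1$.

A *configuration* on $\{l,\dots,r\}$ is a sequence $(j_l,\dots,j_r)$ of nonnegative integers with $t-j_t\ge l$. Its matrix is
$$\prod_{t=l}^r\Delta_{t,j_t}\prod_{t\notin\{l,\dots,r\}}1(z_t=u_t).$$
Let $N_l$ be the sum of these matrices over all configurations on $\{l,\dots,k\}$. Then $N_1=\prod_{t\le k}\zeta_t$.

Cut each configuration after the smallest $r\ge l$ such that $t-j_t>r$ for all $t>r$. The later factors involve no reading at or before $r$. As in the proof of (5), the matrix of the configuration is the matrix of the later part times that of the earlier part. This gives the recursion of Lemma 2, with the following terms.

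The term $r=l$ gives a block-diagonal matrix $R_l$ whose blocks are one-visit matrices. So $\|R_l^{-1}\|\le1/\sigma$, and we set $C_{l,l}=0$.

For $r=l+i$ with $i\ge1$, the matrix $C_{l,r}$ sums the configurations whose real intervals $[t-j_t,t]$ cover $[l,r]$. These have $j_l=0$ and $\sum_tj_t\ge i$. Choose $\tau<y<x<\sigma$. Multiply the norm bound for each such configuration by $y^{\,i-\sum_tj_t}\ge1$, and sum over all nonzero $(j_{l+1},\dots,j_r)$. We obtain
$$\|C_{l,l+i}\|\le c_i:=y^i\Big\{\Big(1+\frac{\eta}{y-\tau}\Big)^i-1\Big\}.$$
Since $y<x$, the sum $\sum_{i\ge1}c_ix^{-i}$ tends to zero with $\eta$. Choose $\eta$ so that it is at most $\sigma-x$. Downward induction then gives
$$v_l\ge\Big(\sigma-\sum_{i\ge1}c_ix^{-i}\Big)v_{l+1}\ge xv_{l+1}>0,$$
and Lemma 2 applies.

**Part (b).** Identify two categories with $\{-1,1\}$, and let all others be read correctly. At visits $1,\dots,k-1$, flip readings independently with probability $(1-\sigma)/2$. At visit $k$, flip with probability
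$$p=\kappa\sum_{j=1}^{k-1}\sigma^j\,1(E_j),\qquad\kappa=\Big\{\sum_{j=1}^{k-1}(1+\sigma^j)\Big\}^{-1},$$
where $E_j$ is the event that an even number of the preceding $j$ readings were wrong.

We have $p\le\kappa/(1-\sigma)$. Changing readings before visit $k-j$ changes $p$ by at most $\kappa\sigma^{j+1}/(1-\sigma)$. Since $\kappa<1/(k-1)$ and $\tau\ge\sigma$, Assumption 4 holds once $k$ is large.

For $\bar u\in\{-1,1\}^k$, the law of the set $S$ of wrong readings does not depend on $\bar u$. Also $\mathbb P(E_j)=(1+\sigma^j)/2$. Therefore
$$\mathbb E(-1)^{|S|}=\sigma^{k-1}-2\kappa\sum_{j=1}^{k-1}\sigma^j\,\sigma^{k-1-j}\,\frac{1+\sigma^j}{2}=0.$$
Let $\chi=\prod_tu_t$ on $\{-1,1\}^k$ and $\chi=0$ elsewhere. This is a null block with $\Gamma=1$, and Lemma 3 applies. ∎

### A.7. Proof of Theorem 4

Part (a) and the final assertion follow from Lemma 3, applied to the null blocks in A.3, A.5 and A.6.

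For (b), take the two mechanisms built from the block in A.3 that attain the endpoints of (2). Choose the error rate of $W$ to be at most $\varepsilon'/2$. In both mechanisms, lower the error rate of $Z$ to $\varepsilon''\in(\varepsilon'/2,\varepsilon')$. This does not change $\psi_{\bar a}$.

By the minimality of $\theta'$, the polynomials $D_1,\dots,D_k$ are positive at the new effective rate. Theorem 1(a) therefore applies within each block. The full matrices $M_j$ and $B_j$ are Kronecker products of invertible matrices, so both modified mechanisms are complete.

As $\varepsilon''\uparrow\varepsilon'$, their observed laws converge to the same law on a finite sample space. Their targets differ by $e_K$. For fixed $n$ and $\hat\psi$, the triangle inequality shows that the sum of their mean absolute errors has limit at least $e_K$. ∎

### A.8. Proof of Theorem 5

**Part (a).** Write $B_k=\Omega T$ as in A.3. Entrywise, $0\le\nu_k\le B_k\mathbf 1$, so $\|\Omega^{-1}\nu_k\|\le\|T\|$. By (6), $\|h_k\|\le\|T^{-1}\|\,\|T\|\le1/D_k$.

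For $M_k$, the diagonal entries of $\Omega$ are at least $(1-\varepsilon)^k\delta$. Since $\theta\ge\varepsilon$, (6) gives $\|q_k\|\le1/(\delta D_k)$.

Next, $D_k\le(1-2\theta)D_{k-1}$ for $k\le K$. Indeed, if this holds at all earlier indices, then $(1-\theta)^jD_{k-1-j}\ge D_{k-1}$, and (1) gives it at $k$. Hence $\sum_{k\le K}1/D_k\le1/(2\theta D)$. For any two mechanisms in the class,
$$|\Xi(h,q')|\le\frac1D+\frac2D\cdot\frac1{2\theta\delta D}\le\frac{2}{\theta\delta D^2}.$$
This gives the bound on $V$.

By Lemma 1, it also shows that $\psi_{\bar a}$ is Lipschitz on the class, with respect to the $\ell_1$ distance between observed laws. Choose a mechanism in the class whose observed law minimizes the $\ell_1$ distance to the empirical law, to within $1/n$, and report its $\psi_{\bar a}$. The empirical law has expected $\ell_1$ error at most $\{2(2d^2)^K/n\}^{1/2}$, which gives the uniform rate.

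**Part (b).** Use $\mathcal U_0$, $\chi$ and the reading rule of A.3, with one block of length $K$ and error rate $\varepsilon$. Generate $\bar W$ and $\bar Z$ by this rule, independently given $\bar U$. Then
$$\mathbb E\{\chi(\bar W)\mid\bar U\}=\mathbb E\{\chi(\bar Z)\mid\bar U\}=D\,\chi(\bar U).$$

Let the $U_t$ be independent with full support, giving equal mass to the four points of $\mathcal U_0$, and with $\mathbb P(\bar U\in\mathcal U_0^K)\ge1/2$. For $t<K$, let the probabilities $\pi_t(a_t)$ be constants with product $\alpha\in[1/2,1]$. Put
$$\pi_K(a_K)=\frac1{3+\chi(\bar u)},\qquad\mu=\frac{2+\chi(\bar u)}4 .$$
Then $\Pi_K\ge1/8$ and $\psi_{\bar a}=1/2$. Substitution into the bridge equations gives $h_k=1/2$ for $k<K$, and
$$h_K=\frac12+\frac{\chi(\bar W)}{4D},\qquad q_{K-1}=\frac1\alpha,\qquad q_K=\frac{3+\chi(\bar Z)/D}{\alpha}.$$

Consider the event that $\chi(\bar Z)=1$, $I_K=1$ and $2Y-1=-\chi(\bar W)$. Its probability is at least $\frac14\cdot\frac18\cdot\frac14=2^{-7}$. On this event,
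$$\alpha\,|\Xi-\psi_{\bar a}|=\frac{3+1/D}{2}+\frac{2+1/D}{4D}\ge\frac1{4D^2}.$$
Hence $V\ge2^{-11}D^{-4}$. ∎
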